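# The Minimax Cost of Drift and Delay in Nonsmooth Decentralized Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized online convex optimization (D-OCO), agents act on old information for two reasons: gradients arrive late, and they need time to cross the network. In the worst case the two lags simply add up (Qiu, Zhang and Achddou, 2026). We show that they obey different laws when the losses change at a limited speed. Consider $N$ agents with convex Lipschitz losses, horizon $T$, feedback delay $d$, network diameter $\Delta$, and total variation $V$ of the expected losses. We give an algorithm with regret

$$\widetilde O\Big(N\Big[\sqrt{(d+1)T}+\Delta+\min\big\{\Delta^{3/4}(TV)^{1/4},\sqrt{\Delta T}\big\}\Big]\Big).$$

In high dimension, we prove that no algorithm improves on this by more than a factor $O(\sqrt{\ln T})$ on cycles, paths and grids. The algorithm knows neither $V$ nor the delays. It handles time- and agent-varying delays without time stamps, and it retains the known worst-case rate. For smooth losses we also determine the network term, which passes from $\Delta\sqrt V$ to the nonsmooth rate through an intermediate regime.

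## 1 Introduction

In D-OCO, each agent sees only gradients of its own losses, but its decisions are charged the sum of all agents' losses. Qiu, Zhang and Achddou (2026) study this problem under unknown feedback delays. Their regret bound is $\widetilde O\big(N\sqrt{d_{\rm tot}}+N\sqrt T/(1-\sigma_2)^{1/4}\big)$, where $d_{\rm tot}$ is the total delay averaged over agents and $1-\sigma_2$ is the spectral gap. Their matching lower bound treats the network as additional feedback delay.

That lower bound redraws the losses about as often as information can cross the graph. Data are rarely so volatile, and the experiments of the same paper use i.i.d. losses. Moreover, in offline nonsmooth optimization the network affects only a lower-order term (Scaman et al., 2018; Lan et al., 2020). Offline guarantees do not give regret bounds, however. They assume a fixed objective and do not charge for the points that agents query locally. This leaves the following question.

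> *How much do the network and the feedback delay each cost when the losses change at a limited, unknown speed?*

We answer it up to logarithmic factors.

- **An adaptive algorithm (Theorem 4).** Suppose the network can compute an average in $B$ rounds. We obtain regret $O\big(N\sqrt{(T+d_{\rm tot}+B\Gamma)\ln T}\big)$, where $\Gamma\le B+T$ measures the distance of the expected losses from a piecewise stationary sequence. For stationary losses the network term is additive. For total variation $V$ it is $\widetilde O\big(N(B+B^{3/4}(TV)^{1/4})\big)$. No smoothness is assumed.
- **Matching lower bounds (Theorem 5).** The exponents $3/4$ and $1/4$ are optimal, even for randomized algorithms with unlimited message sizes. Feedback delay, in contrast, costs $N\sqrt{dT}$ even when the loss never changes.
- **The role of smoothness (Theorems 8 and 9).** For normalized smoothness $\kappa$, the drift term becomes the smaller of the nonsmooth term and $NB\big(\sqrt V+(\kappa V)^{1/3}\big)$. This is also optimal.

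For example, take a cycle with $\Delta=\sqrt T$ and no feedback delay, and ignore logarithms. The previous bound on the regret divided by $N$ is $T^{3/4}$. For $V=1$, the minimax value is $T^{1/2}$ for linear losses and $T^{5/8}$ for general convex losses. So under limited drift, linear losses are no longer the hardest convex losses.

## 2 Related Works

**Decentralized online convex optimization.** In the early analyses, a network factor multiplies $\sqrt T$ (Duchi et al., 2012; Hosseini et al., 2013). Wan et al. (2024) found the nearly optimal factor using blocks and accelerated gossip. Qiu, Zhang and Achddou (2026) added unknown anonymous delays. We adopt their model and their idea of averaging counts of missing gradients to tune the step size. Later work treats compressed communication (Yang et al., 2026) and exp-concave losses (Qiu, Zhang and Wan, 2026). These are worst-case bounds.

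**Delayed feedback and slowly changing losses.** For one agent, the worst-case rate is $\sqrt{T+d_{\rm tot}}$ (Quanrud and Khashabi, 2015; Ryabchenko et al., 2026). For linear or smooth losses, optimistic methods exploit slow change (Chiang et al., 2012; Rakhlin and Sridharan, 2013), also under delays (Flaspohler et al., 2021; Hsieh et al., 2022). Our loss model is the stochastically extended adversary of Sachs et al. (2022). Distributed regret bounds for stochastic data appear in Dekel et al. (2012) and Sahu et al. (2026), both under smoothness. Kamijima et al. (2026) use acceleration to track a drifting objective on one machine.

**Offline nonsmooth optimization.** The closest earlier results are those of Lan et al. (2020) and Scaman et al. (2018). Using local proximal steps, they make the network's contribution to the optimization error decay like $1/T$. Our lower bounds build on the split chains of Arjevani and Shamir (2015) and on the random rotations and flat regions of Woodworth and Srebro (2016). Our delay lower bound is the known parallel lower bound (Nemirovski, 1994; Woodworth et al., 2018), restated for regret.

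## 3 Preliminary

**Protocol.** There are $N\ge2$ agents on a connected undirected graph $G$ of diameter $\Delta$, and $T\ge2$ rounds. In round $t$, agent $v$ plays $x_t(v)\in\mathcal X$. A subgradient $g_t(v)$ of its loss $f_t(v,\cdot)$ at $x_t(v)$ reaches it at the end of round $t+d_t(v)\le T$, without a time stamp. Each round ends with an exchange of messages between neighbors. The delays are arbitrary, unknown, and fixed before the game. We set

$$\mathrm{Reg}_T=\max_{u\in[N]}\max_{x\in\mathcal X}\sum_{t=1}^T\sum_{v=1}^N\big(f_t(v,x_t(u))-f_t(v,x)\big),\qquad d_{\rm tot}=\frac1N\sum_{t,v}d_t(v).$$

**Assumption 1 (Domain).** The set $\mathcal X\subset\mathbb R^n$ is closed and convex, contains $0$, and has diameter $D$.

**Assumption 2 (Losses).** Each $f_t(v,\cdot)$ is convex and $L$-Lipschitz on $\mathcal X$, and $\|g_t(v)\|\le L$. We normalize $f_t(v,0)=0$.

**Drift.** The losses of round $t$ are drawn from a distribution that may depend on the past, with any dependence between agents. Let $\mathcal F_t$ contain the learner's randomness and the losses and gradients of rounds up to $t$. Put $F_t(v,x)=\mathbb E[f_t(v,x)\mid\mathcal F_{t-1}]$. Deterministic sequences are the case $F_t=f_t$.

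Write $\mathrm{Lip}(\phi)$ for the Lipschitz constant of $\phi$ on $\mathcal X$, and $\operatorname{avg}_v$ for the average over agents. The total variation is

$$V_T=\frac1L\sum_{t<T}\operatorname{avg}_v\mathrm{Lip}\big(F_{t+1}(v,\cdot)-F_t(v,\cdot)\big).$$

Our upper bound uses a finer measure. For any sequence $h$ of tuples $h_t=(h_t(v,\cdot))_v$ of functions, let $S(h)=1+|\{t<T:h_{t+1}\ne h_t\}|$. Define

$$\Gamma_B=\inf_h\Big\{B\,S(h)+\frac1L\sum_{t=1}^T\operatorname{avg}_v\mathrm{Lip}\big(F_t(v,\cdot)-h_t(v,\cdot)\big)\Big\}.$$

The choice $h=0$ gives $\Gamma_B\le B+T$. Freezing $F_t$ on intervals of length $P$ gives $\Gamma_B\le B+BT/P+(P-1)V_T$. Optimizing over $P$,

$$B\le\Gamma_B\le B+\min\big\{T,\;2\sqrt{BTV_T}\big\}.\tag{1}$$

**Communication.** The algorithm uses the network only to compute averages.

**Definition 3.** An *averaging protocol of latency $B$* is a deterministic protocol with the following property. Each agent inputs vectors $w(v),e(v)$ of norm at most $2$ and a number $\beta(v)\in[0,T]$. After $B$ exchanges, all agents hold the same triple $(w,e,\hat\beta)$. Each component is within $1/T$ of the corresponding average. Moreover $\|w\|,\|e\|\le2$ and $\hat\beta\ge\operatorname{avg}_v\beta(v)$.

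A spanning tree gives $B=2\Delta$. Accelerated gossip gives $B=O\big(\ln(NT)/\sqrt{1-\sigma_2}\big)$ without agent identifiers. Both use messages of $2n+1$ numbers (Appendix A.1).

**Other Notations.** Norms are Euclidean, and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We put $\ell=1+\ln(4T)$. In algorithms and proofs we rescale so that $L=1$. We assume $B\le T$, since otherwise our upper bounds are trivial.

## 4 D-OCO with General Convex Loss Functions

### 4.1 Adaptive Algorithm with Unknown Drift and Delays

Before the game, the agents share a uniformly random offset $\omega\in\{0,\dots,B-1\}$. Block $s$ is $\mathcal T_s=\{t_s+1,\dots,t_s+B\}$, where $t_s=(s-1)B-\omega$. Rounds outside $[T]$ are virtual: they have zero loss and generate no gradient.

In block $s$, all agents have the same center $y_s$ and parameter $\eta_s$. Each agent uses its plays to approximate a proximal step on its own loss.

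---

**Algorithm 1: block $s$ for agent $v$.**

1. Set $Q_0=0$. For $i=1,\dots,B$:
   - Play $x_{t_s+i}(v)=\Pi_{\mathcal X}(y_s-\eta_sQ_{i-1}/i)$.
   - Put arriving gradients in a buffer, which persists across blocks.
   - Remove two gradients from the buffer, or all of them if there are fewer. Add them to $Q_{i-1}$ to obtain $Q_i$.
2. Let $\hat x_s(v)$ be the mean of the $B$ plays. Let $b_t(v)$ count the agent's gradients that have been generated but not removed by the end of round $t$, including those yet to arrive. Compute
$$w_s(v)=\frac{y_s-\Pi_{\mathcal X}(y_s-\eta_sQ_B/B)}{\eta_s},\qquad e_s(v)=\frac{y_s-\hat x_s(v)}{\eta_s},\qquad\beta_s(v)=\frac{b_{t_s+B}(v)}B.$$
3. During block $s+1$, average these to obtain $(w_s,e_s,\hat\beta_s)$.

---

The centers come from an accelerated method confined to a ball around an *anchor* $a$. Blocks are grouped into *epochs*, and the anchor takes one gradient step per epoch. A counter $\Lambda$ determines the parameters:

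$$\theta=50\sqrt\ell,\quad r=\frac D{\sqrt\Lambda},\quad\gamma=\frac r{4\sqrt\ell},\quad\mu=\frac r{16\theta},\quad\mathcal K=\{x\in\mathcal X:\|x-a\|\le r\}.$$

---

**Algorithm 2: choice of centers, run identically by all agents.**

Initialize $a=0$, $\Lambda=2$, $s_0=1$, $y_1=0$ and $\eta_1=2\gamma$. Before each block $s\ge2$:

1. **Test** (if $s\ge3$). For $I=\{s_0,\dots,s-2\}$, compute
$$C=\max_{x\in\mathcal X}\Big\{\sum_{p\in I}\langle w_p,y_p-x\rangle-\frac{\|x-a\|^2}{2\mu}\Big\}$$
and its maximizer $a^+=\Pi_{\mathcal X}\big(a-\mu\sum_{p\in I}w_p\big)$. Close the epoch $I$ if
$$\|a^+-a\|\ge r/2,\qquad\text{or}\quad C>\theta r,\qquad\text{or}\quad\sum_{p\in I}\hat\beta_p\ge1.\tag{2}$$
A closed epoch is *bad* if $C>-\theta r$. On closing, set
$$\Lambda\leftarrow\Lambda+\mathbf 1\{\text{bad}\}+\sum_{p\in I}\hat\beta_p,\qquad a\leftarrow a^+,\qquad s_0\leftarrow s-1,$$
and update $r,\gamma,\mu,\mathcal K$.
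2. **Step.** Let $j=\lceil(s-s_0)/2\rceil$ and $\eta_s=2\gamma/j$. If $j=1$, set $y_s=z_s=a$. Otherwise set
$$z_s=\Pi_{\mathcal K}\Big(a-\gamma\Big(e_{s-2}+\sum_{i=1}^{j-1}w_{s-2i}\Big)\Big),\qquad y_s=\frac{(j-1)y_{s-2}+2z_s}{j+1}.$$

---

Apart from its first block, an epoch splits by parity into two *tracks*. Each track waits for its average while the other is played, as in Weinberger and Ordentlich (2002). On a track, the update is acceleration by optimistic averaging (Cutkosky, 2019; Joulani et al., 2020), applied to smoothed losses (Nesterov, 2005). The test is related to adaptive restarts (O'Donoghue and Candès, 2015). Here it certifies regret, whether or not the losses are stationary.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\Gamma_B\le\Gamma$ almost surely. With an averaging protocol of latency $B$, Algorithms 1 and 2 satisfy*

$$\mathbb E\,\mathrm{Reg}_T=O\Big(NDL\sqrt{(T+d_{\rm tot}+B\Gamma)\ln T}\Big).$$

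*In particular, if $V_T\le V$ almost surely, then*

$$\mathbb E\,\mathrm{Reg}_T=O\Big(NDL\sqrt{\ln T}\,\Big[\sqrt{T+d_{\rm tot}}+B+\min\big\{B^{3/4}(TV)^{1/4},\sqrt{BT}\big\}\Big]\Big).$$

The algorithm needs only $D$, $L$, $T$ and the averaging protocol. Taking $\Gamma=B+T$ recovers the convex bound of Qiu, Zhang and Achddou (2026) up to logarithms, and that bound holds for every offset (Appendix B.3). With gossip, the drift term is $\widetilde O\big(N(1-\sigma_2)^{-3/8}(TV)^{1/4}\big)$. If the expected losses have $S$ stationary pieces and $T_c$ rounds are then corrupted arbitrarily, we have $B\Gamma_B\le B^2S+2BT_c$.

#### 4.1.1 Proof Sketch

The full proof is in Appendices B.1–B.3. Its first part holds for arbitrary losses. Up to a telescoping term and the effect of delays, a bad epoch contributes $O(NB\theta r)$ to the regret, and any other epoch contributes nothing. This gives $\mathrm{Reg}_T=O(NBD\theta\sqrt\Lambda)$ for the final value of the counter.

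The second part counts bad epochs. If the losses stay close to one fixed tuple, the linearized regret of a track on $\mathcal K$ is $O(r\sqrt\ell)$. An epoch whose accumulated drift, noise and delay are small can therefore end only by moving the anchor. The term $-\|a^+-a\|^2/(2\mu)$ then makes $C\le-\theta r$. So each bad epoch can be charged to a unit of drift, noise or delay. In expectation there are $O\big(\Gamma/B+(T+d_{\rm tot})/B^2\big)$ such units.

### 4.2 Lower bound

The lower bounds allow shared randomness, unlimited messages, time stamps, and knowledge of all parameters.

**Theorem 5.** *Let $G$ contain two sets of $N_0$ agents at distance at least $\tau$ from each other, where $\tau\in[T]$. Let $d_t(v)=\min\{d,T-t\}$ with $0\le d<T$. Let $\mathcal X$ be the centered ball of diameter $D$ in dimension $n\ge\mathrm{poly}(N,T)$. For every algorithm, there are deterministic losses satisfying Assumption 2 of each of the following kinds.*

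*(a) Losses with $V_T=0$ and $\mathbb E\,\mathrm{Reg}_T=\Omega\big(NDL\sqrt{(d+1)T}\big)$.*

*(b) For any $V\ge0$, losses with $V_T\le V$ and*
$$\mathbb E\,\mathrm{Reg}_T=\Omega\Big(N_0DL\Big[\tau+\min\big\{\tau^{3/4}(TV)^{1/4},\sqrt{\tau T}\big\}\Big]\Big).$$

*(c) For any integer $1\le S\le T/\tau$, losses with $S$ stationary pieces and*
$$\mathbb E\,\mathrm{Reg}_T=\Omega\Big(N_0DL\,\tau\sqrt{S\ln\big(2T/(S\tau)\big)}\Big).$$

The proof is in Appendix B.4. For (b), the losses contain $S$ hidden chains of length about $m=T/(S\tau)$, whose links belong alternately to the two groups. A linear term of size about $1/m$ activates one chain at a time. Exploiting it takes $m$ crossings of the network, and by then another chain is active. The regret is of order $N_0\tau\sqrt S$, while the variation is only about $S/m=S^2\tau/T$.

Cycles, paths and two-dimensional grids have $N_0=\Omega(N)$ and $\tau=\Omega(\Delta)$. Taking $B=2\Delta$ gives the following.

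**Corollary 6.** *On these graphs, in the setting of Theorem 5 with $\Delta\le T$, the minimax regret under $V_T\le V$ is, within a factor $O(\sqrt{\ln T})$,*

$$NDL\Big[\sqrt{(d+1)T}+\Delta+\min\big\{\Delta^{3/4}(TV)^{1/4},\sqrt{\Delta T}\big\}\Big].$$

Apart from the additive $\Delta$, the network thus acts as an extra delay of $\min\{\Delta,\Delta^{3/2}\sqrt{V/T}\}$ rounds. Part (c) also shows that the logarithm in Theorem 4 cannot be removed in general. For $S$ stationary pieces, the upper and lower bounds agree up to a constant whenever $\Delta^2S\ge(d+1)T$ and $S\Delta\le T^{0.9}$.

## 5 D-OCO with Smooth Loss Functions

We now show how the factor $T^{1/4}$ arises as smoothness is lost.

**Assumption 7 (Smoothness).** The set $\mathcal X$ has nonempty interior. Each $f_t(v,\cdot)$ is the restriction of a convex function on $\mathbb R^n$ with $H$-Lipschitz gradient, and $g_t(v)$ is that gradient at $x_t(v)$. We put $\kappa=HD/L>0$.

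We change the algorithm so that its momentum stops growing. In each epoch let $J=1+\lfloor8\gamma H\rfloor$. When $j>J$ in Algorithm 2, compute $z_s$ as before and set

$$\eta_s=0,\qquad y_s=\frac{Jy_{s-2}+z_s}{J+1}.$$

In such a block each agent plays $y_s$ and reports $w_s(v)=e_s(v)=Q_B/B$.

**Theorem 8.** *Under Assumptions 1, 2 and 7, if $V_T\le V$ almost surely, the modified algorithm satisfies*

$$\mathbb E\,\mathrm{Reg}_T=O\Big(NDL\sqrt{\ln T}\,\Big[\sqrt{T+d_{\rm tot}}+B\big(1+\sqrt V+(\kappa V)^{1/3}\big)\Big]\Big).$$

*At the price of a further factor $O(\sqrt{\ln T})$, one algorithm that does not know $H$ attains both this bound and that of Theorem 4.*

**Theorem 9.** *In the setting of Theorem 5, for every $\kappa>0$, every $V\ge0$ and every algorithm, there are deterministic losses satisfying Assumptions 2 and 7 with $V_T\le V$ and*

$$\mathbb E\,\mathrm{Reg}_T=\Omega\Big(N_0DL\,\tau\Big[1+\min\big\{\sqrt V+(\kappa V)^{1/3},\ (TV/\tau)^{1/4},\ (T/\tau)^{1/2}\big\}\Big]\Big).\tag{3}$$

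Theorem 8 is proved in Appendix C. Theorem 9 is proved together with Theorem 5(b). On the graphs of Corollary 6, they determine the network term up to logarithms for every smoothness level. We do not claim that the delay term of Theorem 8 is optimal for smooth losses.

## A Preliminary Results

### A.1 Averaging protocols

Summing up a breadth-first tree and broadcasting the result gives exact averages in $2\Delta$ exchanges.

Alternatively, let $W$ be a symmetric, positive semidefinite, doubly stochastic matrix supported on $G$, with second eigenvalue $\sigma_2<1$. By Proposition 1 of Ye et al. (2023), $k$ steps of accelerated gossip multiply the Frobenius distance to the average by at most

$$\sqrt{14}\,\big(1-(1-2^{-1/2})\sqrt{1-\sigma_2}\big)^k.$$

Choose $k=O(\ln(NT)/\sqrt{1-\sigma_2})$ so that this factor is at most $1/(10NT^2)$. The initial distance is at most $3T\sqrt N$, so every agent ends with error at most $1/(2T)$. The same bound, applied to the indicator of one agent, makes all entries nonzero after $k$ steps. Hence $k\ge\Delta$.

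For $k$ further steps, each agent keeps the lexicographically largest triple in its neighborhood, including its own. All agents then agree. Finally they project the two vectors onto the ball of radius $2$ and add $1/(2T)$ to the scalar. This satisfies Definition 3 with $B=2k$.

### A.2 General properties of FTRL

We use the be-the-leader inequality: if $x_i^+$ minimizes $\sum_{k\le i}\varphi_k$ over $\mathcal X$, then $\sum_{i\le B}\varphi_i(x_i^+)\le\sum_{i\le B}\varphi_i(x_B^+)$. We also use the standard bound for optimistic follow-the-regularized-leader (FTRL).

**Lemma 10.** *Let $z_j=\Pi_{\mathcal K}\big(a-\gamma(e_{j-1}+\sum_{i<j}w_i)\big)$. For every $m$ and every $x\in\mathcal K$,*

$$\sum_{j\le m}\langle w_j,z_j-x\rangle\le\frac{r^2}{2\gamma}+\frac\gamma2\sum_{j\le m}\|w_j-e_{j-1}\|^2.$$

*Proof.* Let $\Phi_j(z)=\|z-a\|^2/(2\gamma)+\sum_{i<j}\langle w_i,z\rangle$. The point $z_j$ minimizes the $1/\gamma$-strongly convex function $\Phi_j+\langle e_{j-1},\cdot\rangle$ on $\mathcal K$. So for all $z\in\mathcal K$,

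$$\Phi_{j+1}(z)-\Phi_j(z_j)-\langle w_j,z_j\rangle\ge\frac{\|z-z_j\|^2}{2\gamma}+\langle w_j-e_{j-1},z-z_j\rangle\ge-\frac\gamma2\|w_j-e_{j-1}\|^2.$$

Take $z=z_{j+1}$ for $j<m$ and $z=x$ for $j=m$, and sum. ∎

### A.3 Facts on the delay

For the analysis, we run the algorithm for $K=\lceil2T/B\rceil+1\le4T/B$ blocks. All buffers are then empty. Put $\beta_s=\operatorname{avg}_v\beta_s(v)$ and $\beta_0=\hat\beta_0=0$. Define

$$\pi_s=\beta_{s-1}+\beta_s+\frac2T,\qquad\zeta_s(v)=\frac1B\sum_{i=1}^B\frac{1+b_{t_s}(v)+b_{t_s+i-1}(v)}i,\qquad\zeta_s=\operatorname{avg}_v\zeta_s(v).$$

Note that $\hat\beta_s\le\pi_s$. Since $b_t(v)\le b_{t-1}(v)+1$, we also have $\hat\beta_s\le\hat\beta_{s-1}+2$.

**Lemma 11.** *We have $\sum_t\operatorname{avg}_vb_t(v)\le2d_{\rm tot}$ and*

$$\mathbb E\sum_{s\le K}\Big(\pi_s+\frac{\zeta_s}\ell\Big)\le8+\frac{4T+8d_{\rm tot}}{B^2}.$$

*Proof.* Fix $v$. Let $m_t$ count the gradients generated but not received by the end of round $t$, so that $\sum_tm_t=\sum_td_t(v)$. Put $P_t=b_t(b_t-1)/2\ge0$.

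If the buffer is empty after round $t$, then $b_t=m_t$ and $P_t-P_{t-1}\le b_t$. Otherwise two gradients were removed, so $b_t\le b_{t-1}-1$ and $P_t-P_{t-1}\le-b_t$. In both cases $b_t+P_t-P_{t-1}\le2m_t$. Summing proves the first claim.

For fixed $i$, a given round has the form $t_s+i$ with probability at most $1/B$. The numbers $b_t(v)$ do not depend on $\omega$. Hence $\mathbb E\sum_s\operatorname{avg}_vb_{t_s+i}(v)\le2d_{\rm tot}/B$. It follows that

$$\mathbb E\sum_s\pi_s\le\frac{4d_{\rm tot}}{B^2}+8,\qquad\mathbb E\sum_s\zeta_s\le\frac\ell B\Big(K+\frac{4d_{\rm tot}}B\Big).\qquad∎$$

## B Omitted Details in Section 4

We close the last epoch at block $K$, with the usual counter update. Let $\Lambda_{\rm fin}$ be the resulting counter. Within an epoch, $a,r,\gamma,\mu,\Lambda$ denote its parameters and $\Lambda^+$ the updated counter. In virtual rounds we set $g_t=0$ and $F_t=0$. Since $\|Q_i\|\le2i$, every play in block $s$ is within $2\eta_s$ of $y_s$, and $\|w_s(v)\|,\|e_s(v)\|\le2$.

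### B.1 The counter controls the regret

**Lemma 12.** *Every epoch $I=\{s_0,\dots,s_1\}$ satisfies the following when it closes.*

1. *$\Lambda^+\le4\Lambda$.*
2. *$a^+\in\mathcal K$.*
3. *$y_s\in\mathcal K$ for $s_0<s\le s_1+1$. Also $\|y_{s_0}-a\|\le4r$ and $\eta_{s_0}\le4\gamma$.*
4. *$C\le(\theta+10)r$.*

*Proof.* None of the conditions in (2) holds for $I\setminus\{s_1\}$.

For 1, block $s_1-1$ either lies in $I$ or has already been counted in $\Lambda$. Thus $\hat\beta_{s_1-1}\le\Lambda$ and $\hat\beta_{s_1}\le\Lambda+2$. So $\Lambda^+\le\Lambda+2+\hat\beta_{s_1}\le4\Lambda$.

For 2, adding block $s_1$ moves $a^+$ by at most $2\mu\le r/2$.

For 3, the centers $y_{s_0+1},\dots,y_{s_1+1}$ are computed with this epoch's parameters, as convex combinations of points of $\mathcal K$. If $s_0>1$, the previous radius $r'$ is at most $2r$ by part 1. Both $y_{s_0}$ and $a$ lie within $r'$ of the previous anchor, and $\eta_{s_0}\le2\gamma r'/r$. The case $s_0=1$ is immediate.

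For 4, adding block $s_1$ raises $C$ by at most $\langle w_{s_1},y_{s_1}-a^+\rangle\le10r$. ∎

**Lemma 13.** *For every realization, $\mathrm{Reg}_T\le15\,\theta NBD\sqrt{\Lambda_{\rm fin}}$.*

*Proof.* Fix an agent $u$ and $x\in\mathcal X$. For $t\in\mathcal T_s$, convexity and Lipschitzness give

$$f_t(v,x_t(u))-f_t(v,x)\le6\eta_s+\langle g_t(v),y_s-x\rangle.$$

Fix $v$. Let $q_s=Q_B/B$ in block $s$. Let $R_s$ be the sum of the gradients generated but not removed by the end of that block. Then

$$\sum_{t\in\mathcal T_s}g_t(v)=Bq_s+R_s-R_{s-1},\qquad\|R_s\|\le B\beta_s(v),\qquad R_0=R_K=0.$$

Let $p=\Pi_{\mathcal X}(y_s-\eta_sq_s)$. The projection inequality says $\langle q_s,p-x\rangle\le\langle w_s(v),p-x\rangle$. Since $y_s-p=\eta_sw_s(v)$ and $\|q_s\|\le2$,

$$\langle q_s,y_s-x\rangle\le\langle w_s(v),y_s-x\rangle+\eta_s\langle q_s-w_s(v),w_s(v)\rangle\le\langle w_s(v),y_s-x\rangle+\eta_s.$$

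Sum the $R_s$ terms by parts and average over $v$. The regret of $u$ against $x$, divided by $NB$, is at most

$$\sum_{s\le K}\big(\langle w_s,y_s-x\rangle+7\eta_s\big)+\sum_{s<K}\hat\beta_s\|y_s-y_{s+1}\|+\frac{KD}T.\tag{4}$$

Consider one epoch $I$. Strong concavity in the definition of $C$ gives

$$\sum_{s\in I}\langle w_s,y_s-x\rangle\le C+\frac{\|x-a\|^2-\|x-a^+\|^2}{2\mu}.$$

By Lemma 12, $7\sum_{s\in I}\eta_s\le28\gamma(1+\ell)\le\theta r/2$, and $\|y_s-y_{s+1}\|\le5r$ for $s\in I$. Moreover $C\le-\theta r$ unless the epoch is bad, and $C\le(\theta+10)r$ always. Apart from the squared distances, the epoch therefore contributes to (4) at most

$$2\theta r\,\mathbf 1\{\text{bad}\}+5r\sum_{s\in I}\hat\beta_s\le2\theta D\,\frac{\Lambda^+-\Lambda}{\sqrt\Lambda}\le6\theta D\big(\sqrt{\Lambda^+}-\sqrt\Lambda\big).$$

The last step uses $\Lambda^+\le4\Lambda$. Since $1/\mu$ is nondecreasing, the squared-distance terms sum to at most $8\theta D\sqrt{\Lambda_{\rm fin}}$. Finally, $KD/T\le4D$. ∎

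### B.2 Regret on one track

Fix a reference sequence $h$, extended by zero to virtual rounds. The arguments here hold for each realization, so $h$ may be chosen in hindsight. Define

$$\xi_t(v)=g_t(v)-\mathbb E[g_t(v)\mid\mathcal F_{t-1}],\qquad\rho_s(v)=\frac1B\sum_{t\in\mathcal T_s}\mathrm{Lip}\big(F_t(v,\cdot)-h_t(v,\cdot)\big).$$

The vector $g_t(v)-\xi_t(v)$ is a subgradient of $F_t(v,\cdot)$ at $x_t(v)$.

Consider a track on whose rounds $h_t$ equals a fixed tuple $h$. Index its blocks, and all their quantities, by $j=1,\dots,m$. Put $e_0=0$ and

$$\bar g_j(v)=\frac1B\sum_{t\in\mathcal T_j}g_t(v),\qquad w_j^*(v)=\frac{y_j-\Pi_{\mathcal X}(y_j-\eta_j\bar g_j(v))}{\eta_j},$$

$$\psi_j(v)=\frac1B\sum_{t\in\mathcal T_j}\Big(h(v,x_t(v))+\frac{\|x_t(v)-y_j\|^2}{2\eta_j}\Big),\qquad\nu_{j,k}(v)=\frac1B\sum_{t\in\mathcal T_j}\langle\xi_t(v),\hat x_k(v)-x_t(v)\rangle.$$

Write $\rho_j,w_j^*,\psi_j,\nu_{j,k}$ for the averages over $v$. We have $\|w_j^*(v)\|\le1$. By nonexpansiveness of the projection, $\|w_j-w_j^*\|\le\pi_j-1/T$.

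The next lemma plays the role of smoothness.

**Lemma 14.** *Suppose that each agent's plays in block $j$ are within distance $\lambda$ of its plays in block $k$. Then*

$$\psi_j-\psi_k\le\langle w_j^*,y_j-y_k\rangle-\frac{\eta_k}2\operatorname{avg}_v\|w_j^*(v)-e_k(v)\|^2+\frac{(\eta_k-\eta_j)_+}2+3\eta_j\zeta_j+\lambda\rho_j+\nu_{j,k}.$$

*Proof.* Fix an agent and omit it from the notation. Let $x_i,g_i,\xi_i$ refer to the $i$-th round of block $j$. Set

$$\varphi_i(x)=\langle g_i,x-y_j\rangle+\frac{\|x-y_j\|^2}{2\eta_j}.$$

The leader after $i$ rounds is $x_i^+=\Pi_{\mathcal X}\big(y_j-\eta_j(g_1+\dots+g_i)/i\big)$. Comparing this sum with $Q_{i-1}$ gives $\frac1B\sum_i\|x_i-x_i^+\|\le\eta_j\zeta_j$. Both points lie within $2\eta_j$ of $y_j$, where $\varphi_i$ is $3$-Lipschitz. With $p=x_B^+=y_j-\eta_jw_j^*$, the be-the-leader inequality yields

$$\frac1B\sum_i\varphi_i(x_i)\le\langle\bar g_j,p-y_j\rangle+\frac{\eta_j}2\|w_j^*\|^2+3\eta_j\zeta_j.\tag{5}$$

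Let $x$ be a play of block $k$. Apply the subgradient inequality for $F_t$ in each round of block $j$, replace $F_t$ by $h$, and average:

$$h(x)\ge\psi_j-\frac1B\sum_i\varphi_i(x_i)+\langle\bar g_j,x-y_j\rangle-\frac1B\sum_i\langle\xi_i,x-x_i\rangle-\lambda\rho_j.$$

The projection inequality gives $\langle\bar g_j,x-p\rangle\ge\langle w_j^*,x-y_j\rangle+\eta_j\|w_j^*\|^2$. Together with (5),

$$h(x)\ge\psi_j+\langle w_j^*,x-y_j\rangle+\frac{\eta_j}2\|w_j^*\|^2-3\eta_j\zeta_j-\frac1B\sum_i\langle\xi_i,x-x_i\rangle-\lambda\rho_j.$$

Average over the plays $x$ of block $k$. Their mean is $y_k-\eta_ke_k$. By Jensen's inequality, the mean of $h(x)$ is at most $\psi_k-\frac{\eta_k}2\|e_k\|^2$. Complete the square in $w_j^*-e_k$, use $\|w_j^*\|\le1$, and average over agents. ∎

All centers of the track lie in $\mathcal K$, and the plays of block $j$ lie within $2\eta_j\le r/j$ of $y_j$. Also $\|y_j-y_{j-1}\|\le4r/(j+1)$. So Lemma 14 applies to every pair with $\lambda=4r$, and to the pair $(j,j-1)$ with $\lambda=6r/(j-1)$.

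For $t\in\mathcal T_j$, define

$$c_t(v)=\frac{(j-1)(\hat x_{j-1}(v)-x_t(v))+a-x_t(v)}{8r},$$

which has norm at most $1$. The *noise* of the track is

$$Z=\frac1{B^2}\operatorname{avg}_v\Big[\Big(\sum_t\langle\xi_t(v),c_t(v)\rangle\Big)^2+\Big\|\sum_t\xi_t(v)\Big\|^2\Big],$$

with sums over its rounds. This is defined for every track and does not involve $h$.

**Lemma 15.** *On a track with constant $h$, let $\mathcal E=Z+\sum_j(\pi_j+\zeta_j/\ell+\rho_j)$. For all $x\in\mathcal K$,*

$$\sum_{j\le m}\langle w_j,y_j-x\rangle\le r\sqrt\ell\,(8+17\mathcal E).\tag{6}$$

*Proof.* Put $A_j=\operatorname{avg}_v\|w_j^*(v)-e_{j-1}(v)\|^2$, and let $J\le m$. Add up Lemma 14 for two families of pairs:

- the pairs $(j,j-1)$ with weight $j-1$, for $2\le j\le J$;
- the pairs $(j,m)$ with weight $1$, for $j\le J$.

The left sides sum to $J(\psi_J-\psi_m)$. Since $(j-1)(y_j-y_{j-1})=2(z_j-y_j)$ and $\eta_j=2\gamma/j$, we obtain

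$$J(\psi_J-\psi_m)\le\sum_{j\le J}\langle w_j^*,2z_j-y_j-y_m\rangle-\gamma\sum_{j=2}^JA_j+\gamma\ell+\sum_{j\le J}(6\gamma\zeta_j+10r\rho_j)+\nu,\tag{7}$$

where $\nu=\sum_{j\le J}\big((j-1)\nu_{j,j-1}+\nu_{j,m}\big)$. We now take $J=m$, so the left side vanishes.

In $\nu$, write $\hat x_m(v)-x_t(v)=(a-x_t(v))+(\hat x_m(v)-a)$. The last vector has norm at most $2r$. Cauchy–Schwarz gives

$$\nu\le r\sqrt{68Z}\le r(1+17Z).\tag{8}$$

Next, decompose

$$\sum_j\langle w_j,y_j-x\rangle=\sum_j\langle w_j,z_j-x\rangle+\sum_j\langle w_j,z_j-y_m\rangle-\sum_j\langle w_j,2z_j-y_j-y_m\rangle.$$

Lemma 10 bounds the first two sums together by $r^2/\gamma+\gamma\sum_j\|w_j-e_{j-1}\|^2$. The first squared norm is at most $4$. For $j\ge2$, the vectors $w_j-e_{j-1}$ and $\operatorname{avg}_v(w_j^*(v)-e_{j-1}(v))$ have norm at most $4$ and differ by at most $\pi_j$. Hence $\|w_j-e_{j-1}\|^2\le A_j+8\pi_j$.

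In the third sum, replacing $w_j$ by $w_j^*$ costs at most $4r\pi_j$, and then (7) applies. The terms $A_j$ cancel, leaving

$$\frac{r^2}\gamma+\gamma(4+\ell)+r(1+17Z)+\sum_j\big((4r+8\gamma)\pi_j+6\gamma\zeta_j+10r\rho_j\big).$$

Since $\gamma=r/(4\sqrt\ell)\le r\sqrt\ell/8$, this is at most

$$r\sqrt\ell\,\Big(5.75+17Z+\sum_j(5\pi_j+2\zeta_j/\ell+10\rho_j)\Big).\tag{9}$$

This implies (6). ∎

**Lemma 16.** *The sum of $Z$ over all tracks has expectation at most $2T/B^2$.*

*Proof.* Whether block $s$ starts an epoch is determined by the agents' inputs from blocks before $s$. It is therefore $\mathcal F_{t_s}$-measurable, although the agents learn it one block later. So $c_t(v)$ is $\mathcal F_{t-1}$-measurable. For $t'<t$, the same holds for the event that $t'$ and $t$ lie in the same track. When the squares are expanded, all cross terms thus have mean zero. The diagonal terms are bounded using $\mathbb E\|\xi_t(v)\|^2\le1$. ∎

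### B.3 Proof of Theorem 4

For an epoch $I$ whose tracks have noises $Z_1,Z_2$ (zero for an empty track), put

$$\mathcal E(I)=Z_1+Z_2+\sum_{s\in I}(\pi_s+\zeta_s/\ell+\rho_s).$$

Suppose that $I$ is not the last epoch, that $h$ is constant on $I$, and that $\mathcal E(I)<1$. Apply (6) to both tracks at $x=a^+\in\mathcal K$. The first block of $I$ contributes at most $10r$ to $C$. Hence

$$C\le10r+33r\sqrt\ell-\frac{\|a^+-a\|^2}{2\mu}\le\theta r-\frac{\|a^+-a\|^2}{2\mu}.$$

Also $\sum_{s\in I}\hat\beta_s\le\mathcal E(I)<1$. So only the first condition in (2) can have closed $I$. Then $C\le\theta r-r^2/(8\mu)=-\theta r$, and $I$ is not bad.

The extended sequence $h$ changes at most $S(h)+1$ times. So there are at most $S(h)+2+\sum_I\mathcal E(I)$ bad epochs, and

$$\Lambda_{\rm fin}\le4+S(h)+2\sum_I\mathcal E(I).$$

The infimum of $S(h)+\sum_s\rho_s$ over $h$ is $\Gamma_B/B$, and the other terms do not depend on $h$. Lemmas 11 and 16, with $\Gamma\ge B$, give

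$$\mathbb E\Lambda_{\rm fin}\le20+\frac{2\Gamma}B+\frac{16(T+d_{\rm tot})}{B^2}\le\frac{22\,(T+d_{\rm tot}+B\Gamma)}{B^2}.$$

Lemma 13 and Jensen's inequality prove the first bound. The second follows from (1). ∎

For the worst-case bound, no randomness is needed. We have $\beta_s\le1+B^{-2}\sum_{t\in\mathcal T_s}\operatorname{avg}_vb_t(v)$. So $\Lambda_{\rm fin}\le2+K+\sum_s\hat\beta_s=O(T/B+d_{\rm tot}/B^2)$ for every offset, and Lemma 13 applies.

### B.4 Lower bounds

By scaling, let $\mathcal X$ be the unit ball and $L=1$, so that $\kappa=2H$. Call the two groups $P_0$ and $P_1$. The play $x_t(v)$ can use $g_{t'}(v')$ only if

$$t\ge t'+d+\max\{1,\mathrm{dist}(v,v')\}.\tag{10}$$

Let $U\in\mathbb R^{n\times M}$ have uniformly random orthonormal columns $u_1,\dots,u_M$. Our losses are $f_t(v,x)=\phi_{t,v}(U^\top x)$. The feedback is $U\nabla\phi_{t,v}(U^\top x)$, for a fixed subgradient selection $\nabla\phi_{t,v}$.

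Fix $\epsilon>0$ and deterministic sets $A_t(v)\subseteq A_t^+(v)\subseteq[M]$. Call $z\in\mathbb R^M$ *$(t,v)$-small* if $|z_i|\le\epsilon$ for all $i\notin A_t(v)$.

**Lemma 17.** *Assume the following.*

*(i) For each $(t,v)$-small $z$, the vector $\nabla\phi_{t,v}(z)$ is supported on $A_t^+(v)$. It is unchanged when the other coordinates of $z$ are set to zero.*

*(ii) $A_{t'}^+(v')\subseteq A_t(v)$ whenever (10) holds.*

*If $n\ge M+NTM\epsilon^{-3}$, then with probability at least $1-\epsilon$ every $U^\top x_t(v)$ is $(t,v)$-small.*

*Proof.* Run the algorithm with the same seed on the modified feedback $U\mathsf P\nabla\phi_{t,v}(\mathsf PU^\top x)$, where $\mathsf P$ zeroes the coordinates outside $A_t^+(v)$. By (ii) and induction, the resulting play $\tilde x_t(v)$ depends only on the seed and on $(u_i)_{i\in A_t(v)}$.

Given these, any other column $u_i$ is uniform on the unit sphere of a subspace of dimension at least $n-M$. So $\mathbb E\langle u_i,\tilde x_t(v)\rangle^2\le1/(n-M)$. By Markov's inequality and a union bound, all modified plays are small with probability at least $1-\epsilon$. On that event, (i) and induction show that the two runs coincide. ∎

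In every construction below, $M=O(T)$. We write $\epsilon'$ for any quantity bounded by $\epsilon$ times a fixed polynomial in $N$ and $T$. Choosing $\epsilon$ as a sufficiently small inverse polynomial makes these terms negligible. The regret is always at least $-2NT$, so it suffices to bound it on the event of Lemma 17. Averaging over $U$ then yields a deterministic loss sequence.

**Proof of Theorem 5(a).** Let $M=\lceil T/(d+1)\rceil$. Give every agent, in every round, the function $\phi(z)=\max_i(z_i-3i\epsilon)$. Its subgradient is the basis vector of the first maximizing index.

With $k=\lfloor(t-1)/(d+1)\rfloor$, put $A_t(v)=[k]$ and $A_t^+(v)=[k+1]$. At a small point, index $k+1$ beats all larger indices, which gives (i). Condition (ii) follows from (10).

Each play has $\phi\ge-\epsilon'$, while the point $-M^{-1/2}\sum_iu_i$ has $\phi\le-M^{-1/2}$. The regret is at least $NT/\sqrt M-\epsilon'\ge N\sqrt{(d+1)T/2}-\epsilon'$. ∎

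**Chains.** In the remaining constructions, $A_t^+(v)=A_t(v)$, and agents outside $P_0\cup P_1$ have zero loss.

A *chain* is a list $z_1,z_2,\dots$ of coordinates, and different chains are disjoint. Its $i$-th *link* is $z_i-z_{i+1}$, and this link is owned by $P_{i\bmod2}$. Given a collection of chains, let $\Psi_p(z)$ be the Euclidean distance from the vector of links owned by $P_p$ to the cube with sides $[-2\epsilon,2\epsilon]$. Links with the same owner share no coordinates, so $\Psi_p$ is convex and $\sqrt2$-Lipschitz. We use the subgradient $0$ where $\Psi_p=0$, and the gradient elsewhere.

Each chain has a start time $t_0$ and an index $i_0$. Coordinates up to $i_0$ enter $A_t(v)$ at time $t_0$. For $i\ge i_0$, coordinate $i+1$ enters at time

$$t_0+(i-i_0)\tau+\min\{\tau,\mathrm{dist}(v,P_{i\bmod2})\}.\tag{11}$$

These times are $1$-Lipschitz in $v$, which gives (ii). For an owner of a link, both of its endpoints enter at the same time. Before then, the link has absolute value at most $2\epsilon$ at small points, so it affects neither $\Psi_p$ nor its gradient. This gives (i) for the terms built from $\Psi_p$.

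**Lemma 18.** *Let $S,m\ge1$ be integers with $Sm\tau\le T$. There are losses with $\kappa=8m\sqrt S$ and $V_T\le S/(2m)$ that force expected regret $\Omega(N_0\tau\sqrt S)$.*

*Proof.* Split the first $Sm\tau$ rounds into $S$ segments of length $m\tau$. Segment $c$ has a chain $z_{c,1},\dots,z_{c,2m+1}$ with $i_0=m$, which starts at the segment's first round. The functions $\Psi_p$ involve all $S$ chains at all times.

Put $\delta=1/(4m\sqrt S)$. Let $\chi(b)=b^2/(2\delta)$ for $0\le b\le\delta$, and $\chi(b)=b-\delta/2$ for $b>\delta$. In segment $c$, each agent in $P_p$ has

$$\phi(z)=\frac12\chi(\Psi_p(z))-\frac1{4m^{3/2}}\sum_{i\le m}z_{c,i}.$$

After the last segment, the linear term is dropped. It involves only coordinates that have entered $A_t(v)$, so Lemma 17 applies.

The composition of $\chi$ with the distance to a convex set is the Moreau envelope of that distance. It is convex, $1$-Lipschitz and $1/\delta$-smooth. So $\phi$ is convex and $1/\delta$-smooth, with Lipschitz constant at most $\sqrt2/2+1/4<1$. Only the linear term changes. It does so at most $S$ times, each time by at most $\sqrt2/(4m)$. This proves the claims on $\kappa$ and $V_T$.

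By (11), every play in segment $c$ has $|z_{c,2m+1}|\le\epsilon$. Each group owns $m$ links of this chain. By Cauchy–Schwarz, $z_{c,i}\le\sqrt m(\Psi_0+\Psi_1)+\epsilon'$ for all $i$. Since $\chi(b)\ge b-\delta/2$, the global loss of the play, divided by $N_0$, is at least

$$\frac{\Psi_0+\Psi_1}2-\frac\delta2-\frac1{2m^{3/2}}\sum_{i\le m}z_{c,i}\ge-\frac\delta2-\epsilon'.$$

Compare with the unit vector whose $M=S(2m+1)$ coordinates all equal $M^{-1/2}$. Its links vanish. In each round of a segment, its global loss divided by $N_0$ is $-1/(2\sqrt{mM})\le-\delta$. After the last segment, it has loss zero and every play has nonnegative loss. The regret is therefore at least

$$N_0Sm\tau\,\delta/2-\epsilon'=N_0\tau\sqrt S/8-\epsilon'.\qquad∎$$

The next instance is a variant of the linear construction of Wan et al. (2024).

**Lemma 19.** *For every $V\ge0$, linear losses with $V_T\le V$ force expected regret $\Omega\big(N_0\tau(1+\min\{V,T/\tau\}^{1/2})\big)$.*

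*Proof.* For $V\ge1$, take $S=\lfloor\min\{V,T/\tau\}\rfloor$ segments of length $\tau$. In segment $c$, give the agents of $P_0$ the loss $-z_c$. All other losses are zero. Since $N_0\le N/2$, we have $V_T\le S$.

Let coordinate $c$ enter $A_t(v)$ exactly $\mathrm{dist}(v,P_0)$ rounds after its segment begins. Lemma 17 applies, so an agent in $P_1$ has $|z_c|\le\epsilon$ throughout segment $c$. Its regret against $S^{-1/2}\sum_cu_c$ is at least $N_0\tau\sqrt S-\epsilon'$.

For $V<1$, keep the loss $-z_1$ in all rounds. The regret against $u_1$ is at least $N_0\tau-\epsilon'$. ∎

**Proof of Theorems 5(b) and 9.** We prove (3) for $\kappa\in(0,\infty]$. The case $\kappa=\infty$ is Theorem 5(b). Lemma 19 covers $V=0$, so let $V>0$. Put

$$S_0=\min\big\{\sqrt{TV/\tau},\ (\kappa V/8)^{2/3}\big\},\qquad S=\lfloor S_0\rfloor.$$

The bracket in (3) is at most $1+\min\big\{\sqrt{T/\tau},\ \sqrt V+2\sqrt{S_0}\big\}$. If $S<\max\{1,V\}$, then $S_0<2\max\{1,V\}$, and Lemma 19 suffices.

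Otherwise the bracket is $O(\sqrt S)$. Take $m=\lfloor S/V\rfloor\ge S/(2V)$. Then

$$\frac S{2m}\le V,\qquad Sm\tau\le\frac{S^2\tau}V\le T,\qquad8m\sqrt S\le\frac{8S^{3/2}}V\le\kappa.$$

Lemma 18 completes the proof. ∎

**Proof of Theorem 5(c).** Let $q=1+\lfloor\log_2(T/(S\tau))\rfloor$. Take $S$ segments of length $2^{q-1}\tau$, and extend the last one to round $T$.

For each $m\in\{1,2,4,\dots,2^{q-1}\}$, each segment has a chain $z_1,\dots,z_{m+1}$ with $i_0=0$, starting at the segment's first round $t_0$. The chain has an additional link $z_0-z_1$, where $z_0$ is the constant $(Sq(m+1))^{-1/2}$. An agent in $P_p$ has loss $\Psi_p/2$, formed from the chains of the current segment only. The owners of the additional link have coordinate $1$ in $A_t(v)$ from time $t_0$, so Lemma 17 applies.

All losses are nonnegative. They all vanish at the unit vector that sets every coordinate of each chain to that chain's $z_0$.

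While $t<t_0+m\tau$, the chain of parameter $m$ has $|z_{m+1}|\le\epsilon$. Hence $z_0\le\sqrt{m+1}\,(\Psi_0+\Psi_1)+\epsilon'$, and the global loss is at least $N_0/(4m\sqrt{Sq})-\epsilon'$.

Use this bound on the rounds with $\lfloor m/2\rfloor\tau\le t-t_0<m\tau$. There are at least $m\tau/2$ of them, and these ranges are disjoint for different $m$. Summing over the $Sq$ chains gives regret at least $N_0\tau\sqrt{Sq}/8-\epsilon'$. ∎

## C Omitted Details in Section 5

### C.1 Known smoothness

Lemmas 11–13 remain valid for the modified algorithm. In Lemma 13, a block with $\eta_s=0$ has $w_s(v)=q_s$, so the projection step is not needed.

Call an epoch *mixed* if it contains both real and virtual rounds. There are at most two mixed epochs. For any other epoch $I$, let $V_I$ be the variation within it, so that $\sum_IV_I\le V$. Take $h$ to be the tuple $F_t$ of its first round. Then $\rho_s\le V_I$ on $I$. Put $\bar h=\operatorname{avg}_vh(v,\cdot)$. Let $\bar F_s$ and $\bar\xi_s$ be the averages of $F_t(v,\cdot)$ and $\xi_t(v)$ over agents and over $t\in\mathcal T_s$.

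In blocks with $j>J$, define $w_j^*=\nabla\bar F_j(y_j)+\bar\xi_j$ and $c_t(v)=(y_j-z_j)/(8r)$. In the definition of $Z$, restrict the second sum to blocks with $j\le J$. The proof of Lemma 16 is unchanged.

**Lemma 20.** *On a track of an epoch that is not mixed, (6) holds with*

$$\mathcal E=Z+JV_I+\sum_j\big(\pi_j+\zeta_j/\ell+\|\bar\xi_j\|^2\big).$$

*Proof.* For $m\le J$, this follows from Lemma 15. Let $m>J$. Lemma 14 still holds for $j\le J$ and $k=m$, with $\psi_m=\bar h(y_m)$. So (7) holds. Since $h$ is $1$-Lipschitz, $\psi_J\ge\bar h(y_J)-\eta_J/2$. The left side of (7) is thus at least $J(\bar h(y_J)-\bar h(y_m))-\gamma$.

For $j>J$, put $D_j=\|\nabla\bar F_j(y_j)-\nabla\bar F_j(y_{j-1})\|^2$. Convexity and smoothness give

$$\bar F_j(y_j)-\bar F_j(y_{j-1})\le\langle w_j^*-\bar\xi_j,y_j-y_{j-1}\rangle-\frac{D_j}{2H}.\tag{12}$$

Consecutive blocks of a track are translates by $2B$ rounds. The triangle inequality therefore gives

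$$\mathrm{Lip}(\bar F_{J+1}-\bar h)+\sum_{j=J+2}^m\mathrm{Lip}(\bar F_j-\bar F_{j-1})\le V_I.$$

By summation by parts, the left sides of (12) sum to at least $\bar h(y_m)-\bar h(y_J)-2rV_I$.

Now multiply (12) by $J$, sum over $j>J$, and add (7). We have $J(y_j-y_{j-1})=z_j-y_j$ for $j>J$, and $J/(2H)\ge4\gamma$. Define

$$X^*=\sum_{j\le J}\langle w_j^*,2z_j-y_j-y_m\rangle+\sum_{j>J}\langle w_j^*,z_j-y_j\rangle.$$

The result is

$$-X^*\le-\gamma\sum_{j=2}^JA_j-4\gamma\sum_{j>J}D_j+\gamma(\ell+1)+6\gamma\sum_j\zeta_j+12rJV_I+\nu',$$

where $\nu'=\nu+\sum_{j>J}\langle\bar\xi_j,y_j-z_j\rangle$. As in (8), $\nu'\le r(1+17Z)$.

Let $X$ be $X^*$ with $w_j$ in place of $w_j^*$. Then $|X-X^*|\le4r\sum_j\pi_j$. By Lemma 10,

$$\sum_{j\le m}\langle w_j,y_j-x\rangle=\sum_{j\le m}\langle w_j,z_j-x\rangle+\sum_{j\le J}\langle w_j,z_j-y_m\rangle-X\le\frac{r^2}\gamma+\gamma\sum_j\|w_j-e_{j-1}\|^2-X.$$

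The squared norms for $j\le J$ are bounded as in Lemma 15. The one for $j=J+1$ is at most $16$. For $j\ge J+2$, split $w_j^*-w_{j-1}^*$ into the change of point, the change of function, and the two noise terms. This gives

$$\|w_j-e_{j-1}\|^2\le4D_j+8\,\mathrm{Lip}(\bar F_j-\bar F_{j-1})+4\|\bar\xi_j\|^2+4\|\bar\xi_{j-1}\|^2+8(\pi_j+\pi_{j-1}).$$

The terms $A_j$ and $D_j$ cancel. Collecting the rest as in (9) gives

$$r\sqrt\ell\,\Big(8+17Z+13JV_I+\sum_j\big(7\pi_j+2\zeta_j/\ell+\|\bar\xi_j\|^2\big)\Big).\qquad∎$$

**Proof of the first claim of Theorem 8.** Repeat the argument of Appendix B.3 with Lemma 20. An epoch that is neither mixed nor last can be bad only if

$$Z_1+Z_2+2JV_I+\sum_{s\in I}\big(\pi_s+\zeta_s/\ell+\|\bar\xi_s\|^2\big)\ge1.$$

Put $\Lambda_*=(\kappa V)^{2/3}$. Each bad epoch raises the counter by at least one, so at most $\Lambda_*$ bad epochs start with $\Lambda<\Lambda_*$. Since $J\le1+2\kappa/\sqrt\Lambda$, the epochs with $\Lambda\ge\Lambda_*$ satisfy $\sum_IJV_I\le V+2\Lambda_*$. Also $\mathbb E\sum_s\|\bar\xi_s\|^2\le T/B^2$. With Lemmas 11 and 16,

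$$\mathbb E\Lambda_{\rm fin}=O\big(1+V+(\kappa V)^{2/3}+(T+d_{\rm tot})/B^2\big).$$

Lemma 13 and Jensen's inequality give the bound. ∎

### C.2 Unknown smoothness

We always have $\Lambda\le2+K+K(T+1)\le14T^2$. So any $\kappa\ge8T^2\sqrt\ell$ gives $J>K$, which is the unmodified algorithm.

Use the guesses $1,2,4,\dots$ for $\kappa$, up to the first power of two above $8T^2\sqrt\ell$. There are $P=O(\ln T)$ guesses. After each bad epoch, move cyclically to the next one.

Lemma 13 holds for any sequence of guesses. Lemma 16 also holds, because a track's guess is determined before its first round. For any fixed guess, the total number of bad epochs is at most $P$ times one plus the number of bad epochs that use this guess.

For the bound of Theorem 4, count the bad epochs of the largest guess as in Appendix B.3. For the bound of Theorem 8, take the smallest guess that is at least $\kappa$, or the largest guess if there is none, and count as in Appendix C.1. In both cases the bound on $\mathbb E\Lambda_{\rm fin}$ grows by a factor $O(P)$. The regret bound therefore grows by a factor $O(\sqrt{\ln T})$. ∎
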